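\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\oM}{\overline{\mathcal{M}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Network Estimation from Point Process Data\\ Is No Harder than Gaussian Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

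\begin{document}
\maketitle

\begin{abstract}
Suppose that events are counted at the $M$ nodes of a network for $T$ periods, and that each event raises or lowers the rates of later ones. For saturated self-exciting point processes, Mark, Raskutti and Willett bounded the error of regularized maximum likelihood. Their bound needs a decomposable regularizer, a bound on the score, and a sample size quadratic in a row sparsity parameter. We show that (1) under any structural prior, the network can be estimated as accurately as any given denoiser recovers it from white Gaussian noise of variance $O(1/T)$, with no logarithmic loss and no mixing condition; (2) for the standard first-order models this holds once $T\gtrsim k\log(eM/k)$, where $k\le M$ measures row sparsity, and this threshold is sharp; and (3) for first-order autoregressive networks of rank $r\le\sqrt T$, the minimax squared error is $M\min\{1,(r+\log(e+M/T))/T\}$. The general estimator uses an exhaustive search. The low-rank rate is attained by a convex program, without the row sparsity condition whose necessity those authors left open.
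\end{abstract}

\section{Introduction}

Spike trains, crime reports and posts on social media record when each member of a network was active. They do not record who influenced whom, and this has to be inferred from the timing of the events. In a log-linear self-exciting point process (SEPP), the count $X_{t+1,m}$ at node $m$ is Poisson, and its log-rate is an affine function of the past counts. The coefficients form a matrix $A^*$, which we wish to estimate from one trajectory.

Mark, Raskutti and Willett \cite{MRW} studied this problem when past counts are clipped, so that the process is stable even under excitation. Their main result, Theorem 3.1, concerns maximum likelihood with a decomposable regularizer. In the form given by its proof, it states that with high probability
\begin{equation}\label{eq:old}
\|\widehat A-A^*\|_F^2\le\frac{36p^2\Psi^2\lambda^2}{R_{\min}^2\omega^2}
\qquad\text{when}\qquad
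T\ge\frac{128p^2U^4\mu_\cR^2\log M}{\omega^2}.
\end{equation}
Here $\Psi$ is a compatibility constant, $\mu_\cR$ measures the row sparsity of the error, and $\lambda$ must dominate the dual norm of the score. The other symbols are model constants.

Three features limit this bound. First, $\mu_\cR$ can be of order $M$, as it is for the nuclear norm, and then \eqref{eq:old} needs $T\gtrsim M^2\log M$. Second, $\lambda$ depends on the process and can exceed its white noise value by a factor $\sqrt M$. Third, many structures, such as unknown communities, are not described by a decomposable norm.

We address all three by comparing the SEPP with the problem of recovering $A^*$ from $A^*+\sigma G$, where $G$ has independent standard normal entries and $\sigma^2\asymp1/T$. The comparison is not routine. The Gram matrix of the covariates has eigenvalues as large as order $M$, so nearby networks can have very different likelihoods. It is singular when $T<M$. The covariates depend on earlier noise, and the link is nonlinear.

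\subsection{Relationship to Prior Work}

The bound \eqref{eq:old} builds on \cite{HRW,NRWY}. Later work on event data has mostly concerned sparsity. Pandit et al.\ \cite{Pandit} treat Bernoulli processes with many lags and $s$ edges under a contraction condition, with a sample size cubic in $s$. Zheng et al.\ \cite{Zheng} obtain the rate $s\log M/T$ for marked processes, with a sample size quadratic in the largest in-degree. The recovery of sparse Hawkes networks from short records is studied in \cite{Link,MS}.

More general structure has been handled for stable linear autoregressions \cite{MB,TE}. Those bounds involve stability constants such as $\sum_j\|(A^*)^j\|_{op}$, and the convex-constraint bounds of Tyagi and Efimov \cite{TE} contain a $\gamma_1$ functional in addition to the Gaussian width. Simchowitz et al.\ \cite{Sim} avoid mixing for unstructured linear systems. For independent observations, Neykov and coauthors \cite{Neykov,LYN} determine minimax rates over convex and star-shaped sets. We know of no earlier result of that generality for nonlinear autoregressions.

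Our proof uses several known ideas. Estimation through pairwise tests is due to Le Cam and Birg\'e \cite{LeCam,Birge}. Predictable decorrelating weights were introduced for linear models by Deshpande et al.\ \cite{DMST}; see \cite{DJM,LKW} for related corrections in time series and semiparametric models. We also use mirror descent \cite{BT} and self-concordance in the sense of Bach \cite{Bach}. The main new steps are weights that work in all directions at once when $T\ll M$, and a pilot estimate that is trained separately for each test to remove the bias caused by the link.

\subsection{Main Contributions}

\begin{itemize}
\item Theorem \ref{thm:main} turns any Gaussian denoiser into an estimator for the SEPP. For a decomposable regularizer it replaces $\lambda$ in \eqref{eq:old} by its white noise value (Theorem \ref{thm:dec}(a)).
\item The estimator of \cite{MRW} itself needs fewer samples than \eqref{eq:old} requires (Theorem \ref{thm:dec}(b)). For ARMA$(1,1)$ processes, $\mu_\cR^2\log M$ becomes $\mu_\cR\log(eM/\mu_\cR)$, which never exceeds $M$.
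\item Theorem \ref{thm:rank} gives a convex estimator of low-rank networks that needs no row sparsity condition. This answers a question raised in \cite[Section 4.2]{MRW}.
\item Theorem \ref{thm:lower} shows that the Gaussian benchmark, the sample size and the low-rank rate are sharp up to model constants.
\end{itemize}

\subsection{Notation}

The rows of $A$ are $a_m$, and $\|A\|_{2,1}^2=\sum_m\|a_m\|_1^2$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$. The letters $C,c$ denote positive absolute constants that may change from line to line. The symbol $\lesssim$ also hides model constants, but never $M$, $T$ or a structural parameter. The \emph{median error} $\med_\psi(A)$ of an estimator $\psi$ is the least $r$ such that $\|\psi-A\|_F\le r$ with probability at least $1/2$ when the parameter is $A$. Its square is at most twice the mean squared error. A \emph{denoiser at level $\sigma$} is an estimator based on $A+\sigma G$.

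\section{Model Formulation}

\subsection{Saturation}

We use the model of \cite{MRW}. Fix $\tilde U\ge1$ and nonnegative basis functions $\phi_1,\dots,\phi_K$ with $\sum_{l\ge0}\phi_j[l]\le\tau$. Put $d=MK$, $U=\tau\tilde U$ and $\bar X_t=\min(X_t,\tilde U)$, entrywise. The vector $g_t\in[0,U]^d$ stacks the $K$ vectors $\sum_{s=1}^t\phi_j[t-s]\bar X_s$. Given the history $\cX_t=(X_1,\dots,X_t)$, the next counts are independent, with
\[
X_{t+1,m}\sim\mathrm{Poisson}(e^{\theta_{t,m}}),\qquad\theta_{t,m}=\nu_m+\ip{a_m^*}{g_t}.
\]
We observe $X_1,\dots,X_{T+1}$, and the offsets $\nu_m\in[\nu_{\min},\nu_{\max}]$ are known.

Let $\cA_0\subset\R^d$ be the convex set of vectors whose positive entries sum to at most $a_{\max}$ and whose negative entries sum to at least $-a_{\min}$. We assume that $A^*$ belongs to the set $\cA$ of $M\times d$ matrices with rows in $\cA_0$. All rates then lie between $R_{\min}=e^{\nu_{\min}-a_{\min}U}$ and $R_{\max}=e^{\nu_{\max}+a_{\max}U}$. Set
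\[
\bar a=a_{\min}+a_{\max},\qquad b=\lceil2R_{\max}\rceil,\qquad\beta=\frac{2b(1+3\bar aU)}{R_{\min}}.
\]
Our new estimators use the bounded responses $Y_{t,m}=\min(X_{t+1,m},b)$. Their conditional mean is $f(\theta_{t,m})$, where $f(\theta)=\E\min(\mathrm{Poisson}(e^\theta),b)$.

\subsection{Regularized optimization formulation}

For a norm $\|\cdot\|_\cR$ and $\lambda>0$, the estimator in \eqref{eq:old} is
\begin{equation}\label{eq:rmle}
\widehat A\in\argmin_{A\in\cA}\ \frac1T\sum_{t=1}^T\sum_{m=1}^M\Big(e^{\nu_m+\ip{a_m}{g_t}}-X_{t+1,m}\ip{a_m}{g_t}\Big)+\lambda\|A\|_\cR .
\end{equation}
Its score is $W=\frac1T\sum_t\epsilon_tg_t^\top$, where $\epsilon_{t,m}=X_{t+1,m}-e^{\theta_{t,m}}$.

\section{Statistical learning bounds}

\subsection{Assumptions}

Of the four assumptions in \cite{MRW}, our general result keeps only the first. It is in force throughout.

\begin{assumption}[Restricted Eigenvalue]\label{as}
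There are $p\in\mathbb N$ and $\omega>0$ such that $\E[g_tg_t^\top\mid\cX_{t-p}]\succeq\omega I$ for all $t\ge p$.
\end{assumption}

Necessarily $\omega\le U^2$. We call $L\in[U^2,\infty]$ a \emph{truncation level} if
\[
\E\big[\min(\ip z{g_t}^2,L)\mid\cX_{t-p}\big]\ge\omega/2\qquad\text{for all unit vectors $z$ and all }t\ge p.
\]
This is not a further assumption, since $L=\infty$ always qualifies. Lemma \ref{lem:L} provides values that do not depend on $M$. Given $x\ge1$ and $k\in\{1,\dots,d\}$, define
\[
T_k=\frac p\omega\min(L,kU^2)\Big(k\log\frac{ed}k+x\Big)\quad(k<d),\qquad
T_d=\frac p\omega\min\big\{L(d+x),\ U^2d(\log d+x)\big\}.
\]
For a nonempty set $\Theta\subseteq\cA$, let
\[
\rho_k^2(\Theta)=\sup_{A,B\in\Theta}\Big(\frac{\|A-B\|_{2,1}^2}k-\|A-B\|_F^2\Big).
\]
We always have $0\le\rho_k^2(\Theta)\le4\bar a^2M/k$ and $\rho_d(\Theta)=0$. Also $\rho_k(\Theta)=0$ if the matrices in $\Theta$ have at most $k/2$ nonzero entries per row.

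\subsection{General result}

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,C$ with the following property. Let $T\ge C\beta^2T_k$, let $\Theta\subseteq\cA$, and let $\psi$ be any denoiser at level $\sigma$, where
\[
\sigma^2=\frac{C_0\beta^2p}{\omega T}.
\]
There is an estimator $\widetilde A$ such that, for every $A^*\in\Theta$ that satisfies Assumption \ref{as} with truncation level $L$,
\[
\|\widetilde A-A^*\|_F^2\le C\big(\med_\psi(A^*)^2+\sigma^2x+\rho_k^2(\Theta)\big)
\]
with probability at least $1-2e^{-x}$.
\end{theorem}

With $k=d$ and $\Theta=\cA$, the last term vanishes and no row sparsity is required. Smaller values of $k$ cover records much shorter than the number of nodes. The bound holds separately at each $A^*$, so $\widetilde A$ inherits any adaptivity of $\psi$. The construction searches a finite subset of $\Theta$ that is in general exponentially large, and we make no claim of computational efficiency for it.

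\paragraph{Proof Overview}
\begin{itemize}
\item For each direction $v$ we build weights $c_t$, using only data up to time $t$, with $\sum_tc_tg_t\approx v$ and $\sum_tc_t^2\lesssim\|v\|_2^2/T$.
\item To test $A$ against $B$, we apply the weights for $B-A$ to responses linearized around a pilot estimate. The linearization error is controlled by the prediction error of the pilot, weighted by $|c_t|$. We therefore train the pilot online with exactly these weights.
\item A good denoiser can exist only if the candidate networks are sparsely packed. This packing bound is what a union bound over the tests requires.
\end{itemize}

\subsection{Decomposable Regularizers}

Following \cite{NRWY}, a norm is \emph{decomposable} for subspaces $\cM\subseteq\oM$ if $\|A+B\|_\cR=\|A\|_\cR+\|B\|_\cR$ whenever $A\in\cM$ and $B\in\oM^\perp$. With subscripts denoting orthogonal projections and $\cR^*$ the dual norm, put
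\begin{gather*}
\Psi=\sup_{0\ne A\in\oM}\frac{\|A\|_\cR}{\|A\|_F},\qquad w_\cR=\E\|G\|_{\cR^*},\\
\mu_\cR=\sup\big\{\|B\|_{2,1}^2:\ \|B\|_F=1,\ \|B_{\oM^\perp}\|_\cR\le3\|B_{\oM}\|_\cR\big\}.
\end{gather*}
Note that $\mu_\cR\le d$, so $k=d$ is always allowed below.

\begin{theorem}\label{thm:dec}
Let $\|\cdot\|_\cR$ be decomposable, $A^*\in\cM$ and $\mu_\cR\le k\le d$.
\begin{enumerate}[label=(\alph*)]
\item If $T\ge C\beta^2T_k$, there is an estimator, not depending on $\cM$, $\oM$ or $\Psi$, such that with probability at least $1-2e^{-x}$,
\[
\|\widetilde A-A^*\|_F^2\le\frac{C\beta^2p}\omega\cdot\frac{\Psi^2w_\cR^2+x}T .
\]
\item If $T\ge CT_k$, then outside an event of probability $e^{-x}$, the estimator \eqref{eq:rmle} satisfies
\[
\|\widehat A-A^*\|_F^2\le\frac{Cp^2\Psi^2\lambda^2}{R_{\min}^2\omega^2}\qquad\text{whenever }\|W\|_{\cR^*}\le\lambda/2 .
\]
\end{enumerate}
\end{theorem}

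Take $k=\lceil\mu_\cR\rceil$ and $x=2\log(ed)$. Even with $L=\infty$, we have $T_k\le C(pU^2/\omega)\mu_\cR^2\log(ed)$. So for fixed $K$, part (b) contains \eqref{eq:old} up to constant factors. Taking $k=d$ shows that $T\gtrsim d\log(ed)$ suffices for every regularizer, and a bounded $L$ makes the requirement linear in $\mu_\cR$. Part (a) also removes the condition on the score and has $p/\omega$ in place of $(p/\omega)^2$.

\section{Examples}

\subsection{Specific Point Process Models}

Write $A^*=[A_1^*,\dots,A_K^*]$ in $M\times M$ blocks, and let $\Phi_l=\sum_j\phi_j[l]A_j^*$ be the influence matrix at lag $l$.

\begin{lemma}\label{lem:L}
Suppose that the columns of $\Phi_0,\dots,\Phi_{p-2}$ have $\ell_1$ norm at most $\bar h$. (For $p=1$ there is no condition.) Then there is a finite truncation level depending only on $p,K,\tau,\tilde U,\bar a,\bar h,R_{\max}$ and $\omega$.
\end{lemma}

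\paragraph{Example 1: ARMA$(1,1)$ process}
Here $K=1$ and $\phi_1[l]=\alpha^l$ with $0\le\alpha<1$. The case $\alpha=0$ is the AR$(1)$ process. The covariance of $g_t$ given $\cX_{t-1}$ is diagonal. Hence every $A^*\in\cA$ satisfies Assumption \ref{as} with $p=1$ and
\[
\omega=\min_{R_{\min}\le R\le R_{\max}}\operatorname{Var}\min(\mathrm{Poisson}(R),\tilde U)>0,
\]
as in \cite[Lemma 4.1]{MRW}. Lemma \ref{lem:L} gives $T_k\lesssim k\log(eM/k)+x$.

\paragraph{Example 2: AR$(2)$ process}
Here $g_t$ stacks $\bar X_t$ and $\bar X_{t-1}$. The same bound on $T_k$ holds whenever Assumption \ref{as} holds with $p=2$ and each node has a bounded number of children through $A_1^*$. This is the regime of \cite[Lemma 4.2]{MRW}.

\subsection{Regularization Examples}

\paragraph{Example 1: Sparsity, group sparsity and communities}
Known denoising rates now transfer directly.

\begin{theorem}\label{thm:ex}
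In the ARMA$(1,1)$ model, each of the following squared Frobenius errors is attained by some estimator with probability at least $0.99$, up to model constants.
\begin{enumerate}[label=(\alph*)]
\item If $A^*$ has at most $s$ nonzero entries and at most $s_0\le M$ per row, the error is $s\log(eM^2/s)/T$ for $T\gtrsim s_0\log(eM/s_0)$.
\item If $A^*$ has at most $s_G$ nonzero columns, the error is $s_GM/T$ for $T\gtrsim s_G\log(eM/s_G)$.
\item If $A^*_{m,m'}$ depends only on the communities of $m$ and $m'$, in an unknown partition into $n_c$ communities, the error is $(n_c^2+M\log n_c)/T$ for $T\gtrsim M$.
\end{enumerate}
\end{theorem}

The rates stated in \cite{MRW} for (a) and (b) are $s\log^6(MT)/T$ and $s_GM\log^4(MT)/T$, the latter for $T\gtrsim s_G^2\log M$.

\paragraph{Example 2: Low-rank Regularization}
For networks of rank $r$, Theorem 4.8 of \cite{MRW} states the rate $rM\log^8(MT)/T$ when $T\gtrsim M\log M$ and $\|A^*\|_{2,1}^2\lesssim\sqrt M$. The last condition excludes any network in which a constant fraction of the nodes receive influence of constant total strength. There is also a difficulty with the score.

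\begin{lemma}\label{lem:score}
In the ARMA$(1,1)$ model, $\|W\|_{op}\gtrsim M/\sqrt T$ with probability bounded away from zero, uniformly in $M$, $T$ and $A^*\in\cA$.
\end{lemma}

The smaller bound in Lemma 4.7(c) of the arXiv version of \cite{MRW} therefore cannot hold as stated. Its proof evaluates $\|\epsilon_tg_t^\top\|_{op}$ as $\epsilon_t^\top g_t$. With a valid $\lambda$, the bound \eqref{eq:old} is of order at least $rM^2/T$. Theorem \ref{thm:dec}(a) gives $rM/T$, because $\Psi^2\le2r$ and $w_\cR\le2\sqrt M$.

In this example a convex program suffices. Let $F'=f$ and $\Sigma=\frac1T\sum_tg_tg_t^\top+U^2I$, and define
\begin{equation}\label{eq:nuc}
\check A\in\argmin_{A\in\cA}\ \frac1T\sum_{t,m}\Big(F(\nu_m+\ip{a_m}{g_t})-Y_{t,m}\ip{a_m}{g_t}\Big)+5b\sqrt{\frac{d+x}T}\,\|A\Sigma^{1/2}\|_* .
\end{equation}
Weighted nuclear penalties have been used before, in linear regression \cite{CDC} and for Ornstein--Uhlenbeck processes \cite{MPP}.

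\begin{theorem}[Learning rates for low-rank networks]\label{thm:rank}
Let $\operatorname{rank}(A^*)\le r$, with $r\ge1$. If $T\ge CT_k$, then with probability at least $1-2e^{-x}$,
\[
\|\check A-A^*\|_F^2\le\frac{Cp^2U^2b^2}{R_{\min}^2\omega^2}\cdot\frac{r(d+x)}T+\frac{8\bar a^2M}k\,\mathbb I_{\{k<d\}} .
\]
In the ARMA$(1,1)$ model with $x=6$, for all $M$ and $T$ and with probability at least $0.99$,
\begin{equation}\label{eq:rate}
\|\check A-A^*\|_F^2\lesssim M\min\Big\{1,\ \frac{r+\log(e+M/T)}T\Big\}.
\end{equation}
\end{theorem}

\section{Lower bounds}

In this section the process is AR$(1)$, $\tilde U$ is an integer, the offsets are equal, $a:=\min(a_{\min},a_{\max})>0$ and $M\ge100$. Put $N=\lfloor M/3\rfloor$. For $B\in\R^{N\times N}$ with rows of $\ell_1$ norm at most $a$, let $\iota(B)\in\cA$ have rows $2N+1,\dots,3N$ equal to $[B,-B,0]$ and all other rows zero. Up to a factor $\sqrt2$, the map $\iota$ is an isometry.

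\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $\Theta_0$ be any set of such matrices $B$, and let $\sigma_0^2=1/(2TR_{\max}^2)$. For every estimator $\widehat B$ based on the SEPP with network $\iota(B)$, there is a denoiser $\psi$ at level $\sigma_0/6$ with $\med_\psi(B)\le C(\med_{\widehat B}(B)+\sigma_0)$ for all $B\in\Theta_0$.
\item For each integer $1\le s\le N/8$, there is a set $\Theta\subset\cA$ of rank-one matrices on which $\|A-B\|_{2,1}^2\le13s\|A-B\|_F^2$ and, at every level $\sigma$, some denoiser has $\med_\psi^2\le C\sigma^2s\log(eM/s)$. Nevertheless, if $T\le cs\log(eM/s)$, every estimator based on the SEPP has squared error at least $ca^2M/s$ with probability at least $1/2$ at some $A^*\in\Theta$.
\item Let $1\le r\le\min(M,\sqrt T)$. Every estimator has squared error $\gtrsim$ the right side of \eqref{eq:rate} with probability at least $1/2$ at some $A^*\in\cA$ of rank at most $r$.
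\end{enumerate}
\end{theorem}

Part (a) is a converse to Theorem \ref{thm:main} for every geometry. In part (b), when $T$ is a small multiple of $s\log(eM/s)$, the Gaussian benchmark is $O(1)$ while the true error is of order $M/s$. So neither the sample size $k\log(eM/k)$ nor the worst-case remainder $M/k$ can be improved in order. Part (c) shows that the logarithm in \eqref{eq:rate}, which is absent in Gaussian denoising, is real.

\section{Conclusion}

Once a saturated SEPP has been observed for long enough relative to its row sparsity, temporal dependence and the nonlinear link cost only a constant factor over Gaussian denoising, whatever the structure of the network. Our constants depend on the range of the rates and have not been optimized, and Assumption \ref{as} must still be checked for higher-order models. We leave open whether Theorem \ref{thm:dec}(a) can be achieved in polynomial time for every tractable norm.

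\appendix
\section{Proofs}

The standard results (S1)--(S4) are stated in Section \ref{sec:supp}.

\subsection{Proof of Theorem \ref{thm:main}}

Put
\[
\eps=\frac1{120},\qquad\eta=\frac{16p}{\eps^2\omega T},\qquad\sigma^2=64\beta^2\eta,\qquad\ell=\log\frac{ed}k,\qquad H=\frac{e^2U^2k\ell}{\eps^2}.
\]
This fixes $C_0$. We use the covariates $h_i=g_{ip}$ for $i\le n=\lfloor T/p\rfloor$. In all cases $T_k\ge pU^2k\ell/\omega\ge p$. Hence $T\ge CT_k$ implies $n\ge T/(2p)$ and $\eta H\le1$, while $T\ge C\beta^2T_k$ also implies $\beta^2\eta H\le\eps^2$. Note that $\beta\ge1$.

For vectors let $|v|_k=\max(\|v\|_2,\|v\|_1/\sqrt k)$, and for matrices let $|V|_k^2=\sum_m|v_m|_k^2$.

\paragraph{The mirror step}
Let $q=1+1/\ell\in(1,2]$ and $[z]=k^{1/2-1/q}\|z\|_q$. The interpolation inequality $\|z\|_q\le\|z\|_1^{2/q-1}\|z\|_2^{2-2/q}$ gives $[z]\le|z|_k$. The exponent conjugate to $q$ is $\ell+1$, so for $\|h\|_\infty\le U$,
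\begin{equation}\label{eq:holder}
|\ip zh|\le U\sqrt k\,(d/k)^{1/(\ell+1)}[z]\le eU\sqrt k\,[z].
\end{equation}
Let $\Omega(z)=\frac12\|z\|_2^2+\frac{\eps^2}2[z]^2$ and $D_\Omega(y,z)=\Omega(y)-\Omega(z)-\ip{\nabla\Omega(z)}{y-z}$. The map $\nabla\Omega$ is a bijection of $\R^d$. Since $\Omega$ is a sum of squared norms,
\begin{gather*}
\ip{\nabla\Omega(z)}z=2\Omega(z),\qquad D_\Omega(0,z)=D_\Omega(z,0)=\Omega(z)\le|z|_k^2,\\
|\ip{\nabla\Omega(z)}y|\le\|z\|_2\|y\|_2+\eps^2[z][y].
\end{gather*}
By (S1) and \eqref{eq:holder}, $D_\Omega(y,z)\ge\frac{\eps^2}{2\ell}[y-z]^2\ge\ip{y-z}h^2/(2H)$.

For a closed convex set $\mathcal K$ and $s\in\R$, the \emph{mirror step} from $z$ along $sh$ is the minimizer $z^+$ of $s\ip h{\cdot}+D_\Omega(\cdot,z)$ over $\mathcal K$. For $y\in\mathcal K$, first-order optimality gives
\[
s\ip h{z^+-y}\le D_\Omega(y,z)-D_\Omega(y,z^+)-D_\Omega(z^+,z).
\]
Since $s\ip h{z-z^+}-D_\Omega(z^+,z)\le Hs^2/2$, it follows that
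\begin{equation}\label{eq:md}
s\ip h{z-y}\le D_\Omega(y,z)-D_\Omega(y,z^+)+Hs^2/2 .
\end{equation}

We now prove four supporting lemmas.

\begin{lemma}[Weights]\label{lem:w}
Let $T\ge CT_k$. For $v\in\R^d$ there are weights $c_i(v)$, each a function of $v,h_1,\dots,h_i$, that always satisfy $\sum_{i\le n}c_i(v)^2\le\eta\|v\|_2^2$. On an event $\cE$ of probability at least $1-e^{-x}$,
\[
\Big|\Big\langle v-\sum_{i\le n}c_i(v)h_i,\ y\Big\rangle\Big|\le4\eps|v|_k|y|_k\qquad\text{for all }v,y\in\R^d .
\]
\end{lemma}

\begin{proof}
\emph{Case 1: $T\ge C\frac p\omega\min(L,kU^2)(k\ell+x)$.} For a unit vector $u$, define
\[
\nabla\Omega(z_1)=u,\qquad c_i^u=\eta\ip{z_i}{h_i}\mathbb I_{\{\|z_i\|_2>\eps\}},\qquad\nabla\Omega(z_{i+1})=\nabla\Omega(z_i)-c_i^uh_i .
\]
These are mirror steps with $\mathcal K=\R^d$, and the sequence is constant once $\|z_i\|_2\le\eps$. Taking $y=0$ in \eqref{eq:md} and using $\eta H\le1$ gives
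\[
(c_i^u)^2\le2\eta\big(\Omega(z_i)-\Omega(z_{i+1})\big).
\]
Also $2\Omega(z_1)=\ip u{z_1}\le\sqrt{2\Omega(z_1)}$, so $2\Omega(z_1)\le1$. Hence $\sum_i(c_i^u)^2\le\eta$ and $\eps[z_i]\le1$ for all $i$. If $\|z_{n+1}\|_2\le\eps$, then
\begin{equation}\label{eq:res}
\Big|\Big\langle u-\sum_ic_i^uh_i,y\Big\rangle\Big|=|\ip{\nabla\Omega(z_{n+1})}y|\le2\eps|y|_k\qquad\text{for all }y.
\end{equation}

Let $V_i=\min(\ip{z_i}{h_i}^2/\|z_i\|_2^2,L)$ if $\|z_i\|_2>\eps$, and let $V_i=\omega/2$ otherwise. By \eqref{eq:holder}, $0\le V_i\le\Lambda:=\min(L,e^2U^2k/\eps^4)$. Since $z_i$ is determined by $\cX_{(i-1)p}$, we have $\E[V_i\mid\cX_{(i-1)p}]\ge\omega/2$. The inequality $e^{-s}\le1-s/2$ on $[0,1]$ then gives $\E\exp(-\sum_iV_i/\Lambda)\le e^{-n\omega/(4\Lambda)}$. If $\|z_{n+1}\|_2>\eps$, the sequence never stopped, so
\[
\sum_iV_i\le\frac{\sum_i(c_i^u)^2}{\eps^2\eta^2}\le\frac1{\eps^2\eta}\le\frac{n\omega}8 .
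\]
By Markov's inequality, \eqref{eq:res} therefore fails with probability at most $e^{-n\omega/(8\Lambda)}$.

Let $k'=\min(d,k/\eps^2)$. Fix an $\eps$-net of the $k'$-sparse unit vectors, of size at most $\binom d{k'}(3/\eps)^{k'}\le e^{Ck\ell}$. Let $\cE$ be the event that \eqref{eq:res} holds at every point of the net. The condition on $T$ gives $\Prob(\cE)\ge1-e^{-x}$.

Given $v\ne0$, let $v'$ keep its $k'$ entries of largest magnitude. Either $v'=v$, or $\|v-v'\|_2\le\|v\|_1/\sqrt{k'}\le\eps|v|_k$. Choose a net point $u$ within $\eps$ of $v'/\|v'\|_2$, and set $c_i(v)=\|v'\|_2c_i^u$. Set also $c_i(0)=0$. Then $\|v-\|v'\|_2u\|_2\le2\eps|v|_k$, and both claims follow.

\emph{Case 2: $k=d$ and $T\ge C\frac p\omega U^2d(\log d+x)$.} Here we use the Euclidean recursion of \cite{DMST}, with a fixed step. Let $j=\lceil\log d+x\rceil$, so that $2j\eta\|h_i\|_2^2\le1$. Put $B_i=I-\eta h_ih_i^\top$, $z_1=v$, $z_{i+1}=B_iz_i$ and $c_i(v)=\eta\ip{z_i}{h_i}$. Then $c_i(v)^2\le\eta(\|z_i\|_2^2-\|z_{i+1}\|_2^2)$, which gives the first claim.

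The residual $v-\sum_ic_i(v)h_i$ equals $P_nv$, where $P_i=B_i\cdots B_1$. Since $(1-s)^{2j}\le1-js$ for $0\le s\le1/(2j)$, we have $B_i^{2j}\preceq I-j\eta h_ih_i^\top$. By (S2) and Assumption \ref{as},
\[
\E\big[\tr(P_iP_i^\top)^j\mid\cX_{(i-1)p}\big]\le(1-j\eta\omega)\tr(P_{i-1}P_{i-1}^\top)^j .
\]
As $n\eta\omega\ge8/\eps^2$, we get $\Prob(\|P_n\|_{op}>\eps)\le d\,\eps^{-2j}e^{-8j/\eps^2}\le de^{-j}\le e^{-x}$.
\end{proof}

\begin{lemma}[Link]\label{lem:f}
On $[\log R_{\min},\log R_{\max}]$ we have $f'\ge R_{\min}/2$. If $\theta,\hat\theta$ lie in this interval, $u=\hat\theta-\theta$ and $\bar\zeta=(f(\hat\theta)-f(\theta))/f'(\hat\theta)$, then $|u-\bar\zeta|\le3u\bar\zeta$.
\end{lemma}

\begin{proof}
Let $X$ be Poisson with mean $R=e^\theta\le b/2$. Differentiation gives $f'(\theta)=R\,\Prob(X<b)$ and $f''(\theta)=f'(\theta)-Rb\,\Prob(X=b)$. Markov's inequality gives $\Prob(X<b)\ge1/2$, and Chebyshev's gives $\Prob(X=b)\le2/b$. Hence $f'\ge R/2$ and $|f''|\le3f'$. For $s$ between $\theta$ and $\hat\theta$ we obtain $|f'(s)-f'(\hat\theta)|\le3|f(\hat\theta)-f(\theta)|$. Integrating in $s$ and dividing by $f'(\hat\theta)$ gives $|\bar\zeta-u|\le3|u||\bar\zeta|$. Finally, $u$ and $\bar\zeta$ have the same sign.
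\end{proof}

A \emph{test} between two distinct matrices declares one of them the winner.

\begin{lemma}[Tests]\label{lem:t}
Let $T\ge C\beta^2T_k$ and $\rho=\rho_k(\Theta)$. For distinct $A,B\in\Theta$ there is a test with the following property.
\begin{itemize}
\item[$(\star)$] If $\delta=\|A-B\|_F\ge\rho$ and $A^*\in\Theta$ lies within $\delta/8$ of one of $A,B$, then the probability that $\cE$ occurs and the other one wins is at most $e^{-2\delta^2/\sigma^2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $V=B-A$ and $c_{i,m}=c_i(v_m)$, so that $\sum_{i,m}c_{i,m}^2\le\eta\delta^2$. For each row start from $y_{1,m}=0$ and define
\[
\hat\theta_{i,m}=\nu_m+\ip{a_m+y_{i,m}}{h_i},\qquad\zeta_{i,m}=\frac{f(\hat\theta_{i,m})-Y_{ip,m}}{f'(\hat\theta_{i,m})}.
\]
Let $y_{i+1,m}$ be the mirror step in $\mathcal K=\cA_0-a_m$ from $y_{i,m}$ along $\eps^{-1}|c_{i,m}|\zeta_{i,m}h_i$. The matrix $B$ wins if
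\[
S:=\sum_{i,m}c_{i,m}\big(\ip{y_{i,m}}{h_i}-\zeta_{i,m}\big)>\delta^2/2,
\]
and $A$ wins otherwise.

Put $\Delta=A^*-A$ and $u_{i,m}=\hat\theta_{i,m}-\theta_{ip,m}=\ip{y_{i,m}-\Delta_m}{h_i}$. Then $|u_{i,m}|\le\bar aU$ and $|\zeta_{i,m}|\le\beta$. Both $c_{i,m}$ and $u_{i,m}$ are determined by $\cX_{ip}$. Write $\zeta_{i,m}=\bar\zeta_{i,m}+\xi_{i,m}$, where $\bar\zeta_{i,m}=\E[\zeta_{i,m}\mid\cX_{ip}]$ is the quantity in Lemma \ref{lem:f}. Suppressing indices,
\begin{equation}\label{eq:S}
S=\sum c\,\ip{\Delta_m}{h_i}+\sum c\,(u-\bar\zeta)-\sum c\,\xi .
\end{equation}

Under the hypotheses of $(\star)$ we have $\|\Delta\|_F\le9\delta/8$. The definition of $\rho$ gives $|\Delta|_k^2\le2\|\Delta\|_F^2+\rho^2\le4\delta^2$, and likewise $|V|_k^2\le4\delta^2$. By Lemma \ref{lem:w} and Cauchy--Schwarz, on $\cE$ the first sum in \eqref{eq:S} is within $16\eps\delta^2$ of $\ip V\Delta$.

For the second sum, apply \eqref{eq:md} with $y=\Delta_m\in\cA_0-a_m$ and add over $i$ and $m$:
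\[
\sum|c|u\zeta\le\eps\sum_m\Omega(\Delta_m)+\frac H{2\eps}\sum c^2\zeta^2\le4\eps\delta^2+\frac{H\beta^2\eta}{2\eps}\delta^2\le\frac92\eps\delta^2 .
\]
Lemma \ref{lem:f} now gives
\[
\Big|\sum c\,(u-\bar\zeta)\Big|\le3\sum|c|u\bar\zeta\le14\eps\delta^2-3\sum|c|u\xi .
\]
Since $30\eps=1/4$, on $\cE$ we have
\[
\pm\big(S-\ip V\Delta\big)\le\delta^2/4+Z_\pm,\qquad Z_\pm=-\sum(\pm c+3|c|u)\,\xi .
\]

If $A^*$ is close to $A$, then $\ip V\Delta\le\delta^2/8$, so on $\cE$ a win for $B$ forces $Z_+\ge\delta^2/8$. If $A^*$ is close to $B$, then $\ip V\Delta\ge7\delta^2/8$, so on $\cE$ a win for $A$ forces $Z_-\ge\delta^2/8$.

Given $\cX_{ip}$, the terms of $Z_\pm$ with index $i$ are independent over $m$ and centered. Each lies in an interval of length at most $\beta|c_{i,m}|$, and each is determined by $\cX_{(i+1)p}$. Hoeffding's lemma, applied successively in $i$, gives $\E\exp(sZ_\pm-s^2\beta^2\sum c^2/8)\le1$ for $s>0$. Because $\sum c^2\le\eta\delta^2$ holds always, and not only on $\cE$,
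\[
\Prob(Z_\pm\ge\delta^2/8)\le\exp\Big(-\frac{\delta^2}{32\beta^2\eta}\Big)=e^{-2\delta^2/\sigma^2}.\qedhere
\]
\end{proof}

\begin{lemma}[Transfer]\label{lem:tr}
Let $\Theta$ be a bounded set of matrices that indexes two models $(Q_A)$ and $(P_A)$, and let $\sigma>0$, $\rho\ge0$. Suppose that $\KL(Q_B\|Q_A)\le\|A-B\|_F^2/(2\sigma^2)$ on $\Theta$, and that the model $(P_A)$ has an event $\cE$ and tests with property $(\star)$. For every estimator $\psi$ in the first model there is an estimator $\widetilde A$ in the second such that, for all $A^*\in\Theta$ and $x\ge1$,
\[
P_{A^*}\Big(\cE\cap\big\{\|\widetilde A-A^*\|_F^2>C(\med_\psi(A^*)^2+\sigma^2x+\rho^2)\big\}\Big)\le e^{-x}.
\]
\end{lemma}

\begin{proof}
Attach to each $A\in\Theta$ the closed ball centered at $A$ whose radius $r(A)$ is the least number $2^j\sigma$, $j=0,1,\dots$, that is at least $\med_\psi(A)$. For $j=0,1,\dots$ in turn, select a maximal family of balls of radius $2^j\sigma$ that are disjoint from each other and from those already selected. The set $\mathcal N$ of selected centers is finite, because $\Theta$ is bounded. The ball of $A^*$ meets a selected ball of no larger radius. So some $A^0\in\mathcal N$ has $\|A^0-A^*\|_F\le2r(A^*)$.

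For $B\in\mathcal N$, let $E_B$ be the event that $\psi$ falls in the ball of $B$. These events are disjoint, and $Q_B(E_B)\ge1/2$. Data processing gives $\KL(Q_B\|Q_{A^0})\ge\frac12\log(1/Q_{A^0}(E_B))-\log2$. Therefore
\begin{equation}\label{eq:kraft}
\sum_{B\in\mathcal N}e^{-\|B-A^0\|_F^2/\sigma^2}\le4\sum_{B\in\mathcal N}Q_{A^0}(E_B)\le4 .
\end{equation}

Run one test for each unordered pair in $\mathcal N$. Let $\pi(A)$ be the largest distance from $A$ to a matrix that beats it, or zero if there is none. Let $\widetilde A$ minimize $\pi$ over $\mathcal N$. If $\widetilde A\ne A^0$, one of the two beats the other, so
\[
\|\widetilde A-A^0\|_F\le\max\{\pi(\widetilde A),\pi(A^0)\}=\pi(A^0).
\]
Put $r_0=\max\{16r(A^*),\rho,\sigma\sqrt{x+2}\}$. Property $(\star)$ applies to $A^0$ and every $B\in\mathcal N$ at distance at least $r_0$ from it. With \eqref{eq:kraft}, this gives
\[
P_{A^*}(\cE\cap\{\pi(A^0)\ge r_0\})\le4e^{-r_0^2/\sigma^2}\le e^{-x}.
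\]
The claim follows because $r(A^*)\le\max\{\sigma,2\med_\psi(A^*)\}$.
\end{proof}

To prove Theorem \ref{thm:main}, let $Q_A$ be the law of $A+\sigma G$, for which the divergence condition holds with equality. Let $P_A$ be the law of the SEPP, and combine Lemmas \ref{lem:w}, \ref{lem:t} and \ref{lem:tr}. Assumption \ref{as} is used only to bound $\Prob(\cE)$, so it is needed only at the true parameter. \qed

\subsection{Proof of Theorem \ref{thm:dec}}

We first recall the argument of \cite{NRWY}. For $A^*\in\cM$ and any $\Delta$, decomposability gives
\begin{equation}\label{eq:dec1}
\|A^*+\Delta\|_\cR\ge\|A^*\|_\cR+\|\Delta_{\oM^\perp}\|_\cR-\|\Delta_{\oM}\|_\cR .
\end{equation}
Consequently, whenever $\|Z\|_{\cR^*}\le\lambda/2$,
\begin{equation}\label{eq:dec2}
\ip Z\Delta+\lambda\big(\|A^*\|_\cR-\|A^*+\Delta\|_\cR\big)\le\frac\lambda2\big(3\|\Delta_{\oM}\|_\cR-\|\Delta_{\oM^\perp}\|_\cR\big)\le\frac32\lambda\Psi\|\Delta\|_F .
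\end{equation}

(a) Let $\Theta$ consist of all $A\in\cA$ that lie in $\cM$ for some decomposable pair $(\cM,\oM)$ with $\mu_\cR\le k$. Take $A,B\in\Theta$, labeled so that $\|B\|_\cR\le\|A\|_\cR$. By \eqref{eq:dec1} for the pair of $A$, the matrix $B-A$ lies in the cone defining $\mu_\cR$. Hence $\rho_k(\Theta)=0$.

Let $\psi(Y)$ minimize $\frac12\|Y-A\|_F^2+4\sigma w_\cR\|A\|_\cR$ over $A$. With probability at least $1/2$ we have $\|G\|_{\cR^*}\le2w_\cR$. On this event, optimality and \eqref{eq:dec2} with $Z=\sigma G$ show that the error $\Delta$ of $\psi$ satisfies $\frac12\|\Delta\|_F^2\le6\sigma w_\cR\Psi\|\Delta\|_F$. So $\med_\psi(A^*)\le12\sigma\Psi w_\cR$, and Theorem \ref{thm:main} applies.

(b) Write $\|\Delta\|_T^2=\frac1T\sum_t\|\Delta g_t\|_2^2$. Take $v=y=\Delta_m$ in Lemma \ref{lem:w} and add over $m$. On $\cE$, every matrix $\Delta$ satisfies
\[
\|\Delta\|_F^2\le\sqrt{\eta T}\,\|\Delta\|_F\|\Delta\|_T+\tfrac1{30}\big(\|\Delta\|_F^2+\|\Delta\|_{2,1}^2/k\big).
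\]
The first term on the right is at most $\frac14\|\Delta\|_F^2+\eta T\|\Delta\|_T^2$, so
\begin{equation}\label{eq:re}
\|\Delta\|_F^2\le\frac{Cp}\omega\|\Delta\|_T^2+\frac{\|\Delta\|_{2,1}^2}{2k}.
\end{equation}
Now let $\Delta=\widehat A-A^*$. By optimality and strong convexity of the exponential, $\frac12R_{\min}\|\Delta\|_T^2$ is at most the left side of \eqref{eq:dec2} with $Z=W$. In particular $\Delta$ lies in the cone, so $\|\Delta\|_{2,1}^2\le k\|\Delta\|_F^2$. Then \eqref{eq:re} and \eqref{eq:dec2} give $\|\Delta\|_F^2\le Cp\lambda\Psi\|\Delta\|_F/(\omega R_{\min})$. \qed

\subsection{Proof of Lemma \ref{lem:L}}

Fix a unit vector $z$ and condition on $\cX_{t-p}$. Up to an additive constant, $Z=\ip z{g_t}$ equals $\sum_{l<p}\ip{w_l}{\bar X_{t-l}}$, where $\|w_l\|_2\le\tau\sqrt K$. With absolute values taken entrywise, define
\[
D_0=\tilde UI,\qquad D_l=R_{\max}\sum_{l'<l}|\Phi_{l-1-l'}|D_{l'}\quad(1\le l<p).
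\]
The matrices $|\Phi_l|$ that occur have row sums at most $\tau\bar a$ and column sums at most $\bar h$. Their operator norms are thus at most $\sqrt{\tau\bar a\bar h}$, so $\|D_l\|_{op}$ is bounded independently of $M$.

Reveal the counts $X_{s,m}$, $t-p<s\le t$, one at a time in order of time. Consider two histories that first differ at $X_{s,m}$. Couple the other counts at time $s$ to be equal, and couple later Poisson counts monotonically. The expected absolute difference of two such counts is the expected absolute difference of their rates, and the exponential is $R_{\max}$-Lipschitz on the relevant range. By induction, the expected absolute difference in $\bar X_{s+l,m'}$ is at most $(D_l)_{m',m}$.

The corresponding increment of the Doob martingale of $Z$ is therefore at most $\sum_{l\le t-s}(D_l^\top|w_{t-s-l}|)_m$ in absolute value. The sum of the squares of these bounds over $s$ and $m$ is bounded independently of $M$. By the Azuma--Hoeffding inequality, $\|Z-\E Z\|_{L^4}\le\Gamma$ for some $\Gamma\ge U$ that depends only on the listed constants.

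Take $L=128\Gamma^4/\omega$. If $|\E Z|\ge3\Gamma$, then $|Z|\ge\Gamma$ with probability at least $15/16$, so $\E\min(Z^2,L)\ge\omega/2$. Otherwise $\E Z^4\le256\Gamma^4$, and $\E\min(Z^2,L)\ge\E Z^2-\E Z^4/(4L)\ge\omega/2$. \qed

\subsection{Proof of Theorem \ref{thm:ex}}

Suppose that $A$ lies in a union of $J$ subspaces of dimension at most $D$, and let $\psi$ return a nearest point of the union. Its error satisfies $\|\Delta\|_F^2\le2\sigma\ip G\Delta$ and lies in one of $J$ fixed subspaces of dimension at most $D+1$. A $\chi^2$ tail bound and a union bound give $\med_\psi(A)^2\le C\sigma^2(D+\log J)$.

In the three cases, $(D,J)$ is $(s,\binom{M^2}s)$, $(s_GM,\binom M{s_G})$ and $(n_c^2,n_c^M)$. Let $\Theta$ be the corresponding class within $\cA$, and take $k=\min(2s_0,M)$, $\min(2s_G,M)$ and $M$, respectively. Then $\rho_k(\Theta)=0$, and Theorem \ref{thm:main} with $x=6$ gives the result. \qed

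\subsection{Proofs of Lemma \ref{lem:score} and Theorem \ref{thm:rank}}

\begin{proof}[Proof of Lemma \ref{lem:score}]
Each coordinate $(W\one)_m=\frac1T\sum_t\epsilon_{t,m}\ip{g_t}\one$ is a sum of martingale differences. Since $\E\ip{g_t}\one\ge M(1-e^{-R_{\min}})$, its second moment is $\gtrsim M^2/T$. Since $\ip{g_t}\one\le MU$, Burkholder's inequality shows that its fourth moment is $\lesssim M^4/T^2$. Thus the mean and the $L^2$ norm of $\|W\one\|_2^2$ are both of order $M^3/T$. Apply the Paley--Zygmund inequality and $\|W\|_{op}^2\ge\|W\one\|_2^2/M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
Let $\lambda=5b\sqrt{(d+x)/T}$ and $Z=\frac1T\sum_t(Y_t-f(\theta_t))g_t^\top$. For a unit vector $u\in\R^M$, the variable $\ip u{Y_t-f(\theta_t)}$ is conditionally $(b/2)$-sub-Gaussian. Also $\log\det(\Sigma/U^2)\le\tr(\Sigma/U^2-I)\le d$. Apply (S3) with $V=TU^2I$ to each point of a $1/2$-net of the sphere, of size at most $5^M$. With probability at least $1-e^{-x}$,
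\[
\|Z\Sigma^{-1/2}\|_{op}^2\le\frac{2b^2}T\Big(\frac d2+M\log5+x\Big)\le\frac{\lambda^2}4 .
\]
We work on the intersection of this event with $\cE$.

Put $\Delta=\check A-A^*$ and $y=\|\Delta\Sigma^{1/2}\|_F$. The matrix $A^*\Sigma^{1/2}$ has rank at most $r$, and at such a matrix the nuclear norm is decomposable with $\Psi\le\sqrt{2r}$ \cite{NRWY}. Apply \eqref{eq:dec2} to $A^*\Sigma^{1/2}$, $\Delta\Sigma^{1/2}$ and $Z\Sigma^{-1/2}$. Together with optimality in \eqref{eq:nuc} and $F''\ge R_{\min}/2$, this gives
\[
\tfrac14R_{\min}\|\Delta\|_T^2\le\tfrac32\lambda\sqrt{2r}\,y .
\]
Let $\gamma=(4\bar a^2M/k)\mathbb I_{\{k<d\}}$. By \eqref{eq:re}, $\|\Delta\|_F^2\le(Cp/\omega)\|\Delta\|_T^2+\gamma$, where for $k=d$ the last term of \eqref{eq:re} is absorbed on the left. Since $\omega\le U^2$,
\[
y^2=\|\Delta\|_T^2+U^2\|\Delta\|_F^2\le\frac{CpU^2\lambda\sqrt r}{\omega R_{\min}}\,y+U^2\gamma .
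\]
Hence $U^2\|\Delta\|_F^2\le y^2\le Cp^2U^4\lambda^2r/(\omega R_{\min})^2+2U^2\gamma$, which is the first claim.

For \eqref{eq:rate}, note that $\|\Delta\|_F^2\le4\bar a^2M$ always. Take the largest $k$ with $T\ge CT_k$, or $k=1$ if there is none. If $T\ge CT_M$, there is no remainder. Otherwise $\|\Delta\|_F^2\lesssim rM/T+M/k$, and maximality gives $T\lesssim k\log(eM/k)$. This reads $T/k\lesssim\log(eM/T)+\log(T/k)$, which implies $T/k\lesssim\log(e+M/T)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

(a) Under $\iota(B)$, the counts at the first $2N$ nodes are independent and identically distributed, and their clipped values have variance at most $R_{\max}$. The divergence between Poisson laws with log-rates $\theta,\theta'\le\log R_{\max}$ is at most $R_{\max}(\theta-\theta')^2/2$. By the chain rule, the laws $Q_B$ of the trajectory satisfy
\begin{equation}\label{eq:kl}
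\KL(Q_B\|Q_{B'})\le TR_{\max}^2\|B-B'\|_F^2=\|B-B'\|_F^2/(2\sigma_0^2).
\end{equation}
Let $P_B$ be the Gaussian model at level $\sigma_0/6$, and let the matrix nearer to the observation win each test. In the setting of $(\star)$, an error requires an $N(0,\sigma_0^2/36)$ variable to reach $3\delta/8$. This has probability at most $e^{-2\delta^2/\sigma_0^2}$. Apply Lemma \ref{lem:tr} with $\sigma=\sigma_0$, $\rho=0$, $x=1$ and $\cE$ the whole sample space.

(b) We superpose codewords at geometric scales, an idea taken from \cite{DIPW}. Let $\mathcal C$ be the family of $s$-subsets in (S4), and choose $J\ge1$ with $16^J\ge s\tilde U$. For $S_0,\dots,S_{J-1}\in\mathcal C$, put
\[
v=\frac a{2s}\sum_{j<J}16^{-j}\one_{S_j}\in\R^N .
\]
Let rows $N+1,\dots,2N$ of the network equal $(v^\top,0)$, and let all other rows be zero. These networks form $\Theta$. They lie in $\cA$ because $\|v\|_1\le a$.

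If $v$ and $v'$ first differ in layer $j$, then $w=16^j(2s/a)(v-v')$ satisfies
\[
\|w\|_1\le32s/15,\qquad\|w\|_2\ge\sqrt{s/2}-\sqrt{2s}/15\ge0.6\sqrt s .
\]
Thus $\|w\|_1^2\le13s\|w\|_2^2$, which is the row sparsity claim. The nearest-point denoiser has error at most $2\sigma\sup_w\ip\gamma w/\|w\|_2$, where $\gamma$ is standard normal in $\R^N$ and $w$ ranges over these differences. The supremum is at most $1+\sqrt{13}$ times the Euclidean norm of the $s$ largest entries of $\gamma$ in magnitude. A union bound over supports gives $\med_\psi^2\le C\sigma^2s\log(eM/s)$.

Now draw the sets $S_j$ independently and uniformly. Let $\Xi$ collect the counts at the first $N$ nodes, which are independent of these sets. Let $O_j\in\mathbb Z^T$ have coordinates $\sum_{m\in S_j}\bar X_{t,m}$, and put $O=\sum_{j<J}16^{-j}O_j$. The law of the data depends on the sets only through $(\Xi,O)$. Each coordinate of $O$ takes at most $16^Js\tilde U\le16^{2J}$ values. The chain rule for mutual information therefore gives
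\[
\sum_{j<J}I(S_j;O\mid\Xi,S_0,\dots,S_{j-1})\le2TJ\log16\le6TJ .
\]
After subtracting the known layers and rescaling, the $j$th term equals $I(S_0;\sum_{l<J-j}16^{-l}O_l\mid\Xi)$. Given $\Xi$, the vector $O$ is obtained from this partial sum by adding independent noise. So each of the $J$ terms is at least $I(S_0;O\mid\Xi)$, and the data carry at most $6T$ nats about $S_0$. For small $c$ we have $\log|\mathcal C|\ge14T$. By Fano's inequality, every guess of $S_0$ is then wrong with probability at least $1/2$.

If an estimate of the network has squared error at most $Na^2/(64s)$, averaging its rows $N+1,\dots,2N$ gives $\hat v$ with $\|\hat v-v\|_2\le a/(8\sqrt s)$. Then
\[
\|(2s/a)\hat v-\one_{S_0}\|_2\le\sqrt s/4+\sqrt s/15<\tfrac12\sqrt{s/2},
\]
so the nearest codeword is $S_0$. This proves (b).

(c) Let $r'=\min(r,N)$. Consider matrices $B$ supported on $r'$ fixed columns, with entries in $\{0,\kappa/\sqrt T\}$, where $\kappa=\min(a,1/(8R_{\max}))$. They are admissible because $r\le\sqrt T$. By (S4), at least $e^{Nr'/8}$ of them have pairwise squared distances at least $\kappa^2Nr'/(4T)$. By \eqref{eq:kl}, their divergences are at most $Nr'/64$. Since $N\ge33$, Fano's inequality gives squared error $\gtrsim rM/T$ with probability at least $1/2$.

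For the logarithmic term, take the least integer $s\in[1,N/8]$ with $T\le cs\log(eM/s)$. If there is none, then $T\gtrsim M$ and $\log(e+M/T)\lesssim r$. If $s=1$, part (b) gives the lower bound $M$. If $s\ge2$, minimality gives $T\gtrsim s\log(eM/s)$, so part (b) gives $M/s\gtrsim M\log(e+M/T)/T$. The larger of the two lower bounds has the required order. \qed

\subsection{Supplemental Theorems}\label{sec:supp}

\begin{enumerate}[label=(S\arabic*)]
\item (\cite{BCL}) For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is differentiable and $(q-1)$-strongly convex with respect to $\|\cdot\|_q$.
\item (\cite{LT}) For positive semidefinite $B,Q$ and an integer $j\ge1$, $\tr(BQB)^j\le\tr(B^{2j}Q^j)$.
\item (\cite[Theorem 1]{APS}) Let $g_t$ be $\mathcal F_t$-measurable. Let $\xi_t$ be $\mathcal F_{t+1}$-measurable, with $\E[e^{s\xi_t}\mid\mathcal F_t]\le e^{s^2R^2/2}$ for all $s\in\R$. Let $V\succ0$ be deterministic and $\bar V=V+\sum_{t\le T}g_tg_t^\top$. With probability at least $1-\delta$,
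\[
\Big\|\bar V^{-1/2}\sum_{t\le T}\xi_tg_t\Big\|_2^2\le2R^2\Big(\frac12\log\frac{\det\bar V}{\det V}+\log\frac1\delta\Big).
\]
\item (\cite[Lemmas 4.7 and 4.10]{Massart}) The cube $\{0,1\}^n$ contains at least $e^{n/8}$ points at pairwise Hamming distance at least $n/4$. For $1\le s\le N/8$, there is a family $\mathcal C$ of $s$-subsets of $\{1,\dots,N\}$ with pairwise symmetric differences of size at least $s/2$ and $\log|\mathcal C|\ge cs\log(eN/s)$.
\end{enumerate}

\end{document}
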